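# The Price of Decomposability in Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadili, Peyré, Vaiter, Deledalle and Salmon proved that a decomposable norm composed with a linear operator $L^*$ recovers a signal stably under a source condition and a restricted injectivity condition. They asked about more general regularizers. We determine what decomposability costs in Gaussian measurements when it is required only at the signals to be recovered.

If $L$ can be chosen freely, the cost is a constant factor. For every norm on $\mathbb R^N$ and every finite family of signals, some analysis decomposable prior meets both conditions with at most a universal multiple of the number of measurements that the norm needs. The factor cannot be one: for sign vectors, the best such prior has threshold about $0.66N$, against $N/2$ for the $\ell_\infty$ norm.

If $L$ is the identity, the cost can be exponential. For the union of the canonical basis and a typical orthonormal basis, every norm decomposable at the $2N$ atoms needs at least of order $\sqrt N/\log^2N$ measurements for some atom, while $O(\log N)$ suffice with a suitable $L$. This lower bound holds for all dictionaries with Kashin's $\ell_1$–$\ell_2$ property, and in that class the exponent $1/2$ is optimal.

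## I. Introduction

### A. Problem statement

A signal $x_0\in\mathbb R^N$ is measured as $y=\Phi x_0+w$, with $\|w\|_2\le\varepsilon$. It is estimated by

$$x^\star\in\operatorname*{Argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|_2^2+\lambda R(x),\qquad R(x)=\|L^*x\|_{\mathcal A},\tag{1}$$

where $L:\mathbb R^P\to\mathbb R^N$ is linear. Throughout, $\Phi$ is an $M\times N$ matrix with independent $\mathcal N(0,1)$ entries, and the regularizer does not depend on $\Phi$. We write $\mathrm P_V$ for the orthogonal projector on a subspace $V$, and set $\alpha_V=\mathrm P_V\alpha$ and $L_V^*=\mathrm P_VL^*$. The dual norm of $\|\cdot\|_{\mathcal A}$ is $\|\cdot\|_{\mathcal A}^*$.

**Definition 1** ([1], [2]). The norm $\|\cdot\|_{\mathcal A}$ is *decomposable at* $u$ if there are a subspace $T$, with orthogonal complement $S$, and a vector $e\in T$ such that

1. $\partial\|\cdot\|_{\mathcal A}(u)=\{\alpha:\ \alpha_T=e,\ \|\alpha_S\|_{\mathcal A}^*\le1\}$;
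2. $\|z\|_{\mathcal A}=\sup\{\langle v,z\rangle:\ v\in S,\ \|v\|_{\mathcal A}^*\le1\}$ for all $z\in S$.

We call $R$ an *analysis decomposable prior for* a set $\Sigma$ if $\|\cdot\|_{\mathcal A}$ is decomposable at $L^*x$ for every $x\in\Sigma$. Nothing is required at other points, since the stability theorem of [1] uses decomposability only at $L^*x_0$.

Candès and Recht [2] studied the case $L=\mathrm{Id}$. Fadili et al. [1] allowed any $L$, proved a stability bound, and closed by asking about regularizers beyond decomposable norms. We consider two quantitative questions. How many measurements can be saved by leaving their class? How many are saved by the operator $L$?

### B. Contributions and relation to prior work

We prove three results.

- On a finite family of signals, no norm improves on the best analysis decomposable prior by more than a universal factor. The same holds for a polyhedral norm and all signals on its faces of one given dimension (Theorem 1).
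- A factor larger than $1.32$ is unavoidable. We find the exact asymptotic threshold of the whole class on sign vectors (Theorem 2).
- With $L=\mathrm{Id}$, decomposability at the atoms of a Kashin-type dictionary forces order $\sqrt N/\log^2N$ measurements (Theorem 3). No symmetry or regularity of the norm is assumed. The extension from [2] to [1] can therefore reduce the number of measurements exponentially (Corollary 1).

The stability bound of [1] has since been extended to general convex regularizers [3], related to sharp minima [4], and characterized by a tangent cone condition [5]. These works decide whether a given regularizer is stable. They do not compare what different classes of regularizers can achieve.

For a given norm, the number of Gaussian measurements is governed by its descent cone [6], [7]. The closest lower bounds we know are those of Oymak et al. [8], Mu et al. [9] and Kliesch et al. [10], which concern combinations of prescribed norms. How much decomposability one particular norm retains, namely the tensor nuclear norm, is studied in [11]. To our knowledge, no earlier lower bound covers all decomposable norms, and no earlier construction shows that analysis decomposable priors can match arbitrary norms.

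Two ideas come from convex geometry. Theorem 1 replaces a subdifferential by a centrally symmetric subset, as Milman and Pajor [12] do for volume and entropy; here we need an estimate for Gaussian widths. Theorem 3 isolates a linear term by Bernstein's inequality, a device from the proof of Pisier's logarithmic bound on the $K$-convexity constant [13, Ch. 2].

## II. Priors with an Analysis Operator

### A. Main assumptions

The two conditions of [1] are as follows.

**Assumption (SC$_x$).** There are $\eta\in\mathbb R^M$ and $\alpha\in\partial\|\cdot\|_{\mathcal A}(L^*x)$ with $\Phi^*\eta=L\alpha$.

**Assumption (INJ$_T$).** $\ker\Phi\cap\ker L_S^*=\{0\}$, where $S=T^\perp$.

We say that $x_0$ is *certified* if (SC$_{x_0}$) holds with $\|\alpha_S\|_{\mathcal A}^*<1$ and (INJ$_T$) holds, where $T$ is the subspace attached to $L^*x_0$. In that case [1, Theorem 2] gives $\|x^\star-x_0\|_2=O(\varepsilon)$ for every minimizer of (1), when $\lambda$ is proportional to $\varepsilon$.

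For any seminorm $J$, let $m_J(x)$ be the least $M\ge1$ such that

$$\partial J(x)\cap\operatorname{Im}\Phi^*\neq\emptyset\tag{2}$$

with probability at least $1/2$. Condition (2) says that $x$ minimizes $J$ on $x+\ker\Phi$. For $J=R$ it is (SC$_x$).

This condition is necessary for any stability bound. Indeed, if $w=0$, every minimizer of (1) satisfies $R(x^\star)\le\inf_{x_0+\ker\Phi}R$, so the minimizers can tend to $x_0$ only if (2) holds at $x_0$. Our lower bounds concern this weak requirement. Our constructions achieve the stronger property of certification.

### B. Main result

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $J$ be a norm on $\mathbb R^N$ and let $\Sigma\subset\mathbb R^N\setminus\{0\}$ be nonempty. Assume that either

- (a) $\Sigma$ is finite, with $k$ elements; or
- (b) $J$ is polyhedral, and the sets $\partial J(x)$, $x\in\Sigma$, all have the same dimension and are $k$ in number.

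Then there is an analysis decomposable prior $R$ for $\Sigma$, with $P\le(k+1)N$, such that for every $x_0\in\Sigma$ and every $M\ge C_0\,m_J(x_0)$, the following hold with probability at least $1-e^{-M/32}$:

1. $x_0$ is certified, with $\|\alpha_S\|_{\mathcal A}^*\le1/2$;
2. every $x$ with $R(x)\le R(x_0)$ and $\|y-\Phi x\|_2\le\varepsilon$ satisfies $\|x-x_0\|_2\le8\varepsilon/\sqrt M$.

Case (b) applies to the synthesis $\ell_1$ norm of any finite spanning dictionary. There $\Sigma$ can be the set of all signals whose $\ell_1$-minimal representation is unique and has exactly $s$ nonzero coefficients. The dimension $P$ may be very large, and we make no claim of computational efficiency.

### C. Case of sign vectors

For a standard normal variable $\gamma$, let $t_*$ be the unique solution of $t=\mathbb E(|\gamma|-t)_+$, and set

$$\delta_*=t_*^2+\mathbb E(|\gamma|-t_*)_+^2 .$$

Numerically, $t_*\approx0.436$ and $\delta_*\approx0.663$.

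**Theorem 2.** Let $\Sigma=\{-1,1\}^N$ and $N\to\infty$.

1. Every analysis decomposable prior for $\Sigma$ with $L\ne0$ satisfies $\max_{x\in\Sigma}m_R(x)\ge(\delta_*-o(1))N$. The $o(1)$ term is uniform over $P$, $L$ and $\|\cdot\|_{\mathcal A}$.
2. There are analysis decomposable priors for $\Sigma$ such that, for each fixed $\delta>\delta_*$ and $M\ge\delta N$, each sign vector is certified with probability tending to one.

The $\ell_\infty$ norm needs $(1/2+o(1))N$ measurements on sign vectors [14], [6]. Hence the constant of Theorem 1 must satisfy $C_0\ge2\delta_*>1.32$.

## III. Priors without an Analysis Operator

### A. Main result

**Assumption (K$_\kappa$).** The unit vectors $a_1,\dots,a_k\in\mathbb R^N$ satisfy

$$\frac1k\sum_{j=1}^k|\langle a_j,h\rangle|\ge\frac{\kappa}{\sqrt N}\|h\|_2\qquad\text{for all }h\in\mathbb R^N .$$

**Theorem 3.** Let $N\ge2$ and assume (K$_\kappa$). Let $L=\mathrm{Id}$, and let $R=\|\cdot\|_{\mathcal A}$ be any norm that is decomposable at $a_1,\dots,a_k$. Then

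$$\max_j m_R(a_j)\ge\frac{\kappa\sqrt N}{160\,\lceil\log_2N\rceil^2}.$$

### B. Case of incoherent dictionaries

Call a dictionary of unit vectors *incoherent* if it spans $\mathbb R^N$ and $|\langle a_i,a_j\rangle|\le1/2$ for $i\neq j$. Let $m_{\mathrm{Id}}$ be the minimum of $\max_jm_R(a_j)$ over all norms $R$ on $\mathbb R^N$ that are decomposable at every atom.

**Corollary 1.** There are absolute constants $C,c>0$ such that the following hold. Every incoherent dictionary with $k$ atoms has an analysis decomposable prior that certifies each atom with probability at least $1-e^{-M/32}$ when $M\ge C\log(2k)$. In contrast:

1. The union of the canonical basis and a Haar-distributed orthonormal basis is, with probability tending to one as $N\to\infty$, incoherent and such that $m_{\mathrm{Id}}\ge c\sqrt N/\log^2N$.
2. For $N\ge4$ a power of two, the union of the canonical and Walsh–Hadamard bases is incoherent and has $m_{\mathrm{Id}}\ge cN^{1/4}/\log^2N$.
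3. For every large square $N$, there is an incoherent dictionary of $4N$ atoms that satisfies (K$_c$) and
$$c\sqrt N/\log^2N\le m_{\mathrm{Id}}\le12\sqrt N .$$

The last item shows that Theorem 3 is sharp up to its logarithmic factor.

## IV. Proofs

### A. Gaussian tools

Let $g$ be a standard Gaussian vector and $\mathbb B$ the Euclidean unit ball. The Gaussian width $\ell(X)=\mathbb E\sup_{h\in X}\langle g,h\rangle$ is invariant under translations. For a compact convex set $K$ with support function $\sigma_K$, put

$$\mathcal D(K)=\{h:\sigma_K(h)\le0\},\qquad\omega(K)=\ell(\mathcal D(K)\cap\mathbb B).$$

If $J(x+h)\le J(x)$, then $h\in\mathcal D(\partial J(x))$. We use three classical facts [15], [16].

- *Concentration.* If $f$ is $\beta$-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2\beta^2/2}$ for all real $s$. Each tail of $f(g)-\mathbb Ef(g)$ at distance $s>0$ has probability at most $e^{-s^2/(2\beta^2)}$.
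- *Sudakov's inequality.* A finite set $X$ with pairwise distances at least $1$ has $\log|X|\le C_1\ell(X)^2$, with $C_1$ absolute.
- *Gordon's inequality.* Let $X$ be a compact subset of a unit sphere, $Y$ a compact subset of a unit ball, and $\Gamma$ a standard Gaussian matrix. For $s>0$,

$$\mathbb P\Big(\min_{a\in X}\max_{b\in Y}\langle\Gamma a,b\rangle\le\ell(Y)-\ell(X)-s\Big)\le e^{-s^2/2}.\tag{3}$$

Inequality (3) follows from concentration and Gordon's comparison of $\langle\Gamma a,b\rangle$ with $\langle g,a\rangle+\langle g',b\rangle$. The comparison applies because $\|a\otimes b-a'\otimes b'\|_2^2=\|b-b'\|_2^2+\langle b,b'\rangle\|a-a'\|_2^2$.

The next lemma is standard; see also [6], [7]. Let $\gamma_M$ be the expected length of a standard Gaussian vector in $\mathbb R^M$. Then $\max(\tfrac34\sqrt M,\sqrt{M-1})\le\gamma_M\le\sqrt M$.

**Lemma 1.** Let $K$ be a nonempty compact convex set with $0\notin K$.

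1. $\omega(K)=\mathbb E\operatorname{dist}(g,\mathbb R_+K)$.
2. If $K$ meets $\operatorname{Im}\Phi^*$ with probability at least $1/2$, then $\omega(K)\le\sqrt M+2\le3\sqrt M$.
3. With probability at least $1-e^{-s^2/2}$, all $h\in\mathcal D(K)$ satisfy $\|\Phi h\|_2\ge(\gamma_M-\omega(K)-s)\|h\|_2$.
4. If $\ker\Phi\cap\mathcal D(K)=\{0\}$, then $K$ meets $\operatorname{Im}\Phi^*$.

*Proof.* The cones $\mathbb R_+K$ and $\mathcal D(K)$ are closed and mutually polar, which gives item 1.

If $\Phi^*\eta\in K$, then $\eta\ne0$ and $\langle\Phi^*\eta,h\rangle\le0$ on $\mathcal D(K)$. Item 2 therefore follows from (3) with $\Gamma=\Phi^*$, $X$ the unit sphere of $\mathbb R^M$, $Y=\mathcal D(K)\cap\mathbb B$ and $s=2$.

Item 3 is (3) with $\Gamma=\Phi$, $X$ the set of unit vectors of $\mathcal D(K)$, and $Y$ the unit ball of $\mathbb R^M$.

Finally, if $K$ misses $\operatorname{Im}\Phi^*$, strict separation gives $h\in\ker\Phi$ with $\sigma_K(h)<0$. This proves item 4. ∎

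### B. Proof of Theorem 1

By the chain rule, $\partial R(x)$ is symmetric about $Le$ whenever $\|\cdot\|_{\mathcal A}$ is decomposable at $L^*x$. We show that $\partial J(x)$ contains a centrally symmetric set that is almost as good for recovery. We then realize these sets as the subdifferentials of a single prior.

**Preparatory lemmata.**

**Lemma 2** (Choice of scale). For a norm $J$ and $x\ne0$, there is $t>0$ with
$$\mathbb E\operatorname{dist}(g,t\,\partial J(x))\le26\sqrt{m_J(x)} .$$

*Proof.* Let $K=\partial J(x)$ and $\omega=\omega(K)$. Lemma 1 gives $\omega\le3\sqrt{m_J(x)}$.

Let $v$ be the projection of $g$ on $\mathbb R_+K$. Then $v\in\tau K$, where $\tau=\langle v,x\rangle/J(x)\ge0$. The mean $b=\mathbb Ev$ lies in $\bar\tau K$, where $\bar\tau=\mathbb E\tau>0$. Moreover, $\|b\|_2=\|\mathbb E(g-v)\|_2\le\omega$.

By Markov's inequality, with probability at least $1/2$ we have both $\tau\le4\bar\tau$ and $\|g-v\|_2\le4\omega$. On this event, the point $v+(4-\tau/\bar\tau)b$ lies in $4\bar\tau K$ and within distance $8\omega$ of $g$. Concentration then gives $\mathbb E\operatorname{dist}(g,4\bar\tau K)\le8\omega+2$. ∎

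**Lemma 3** (From local widths to differences). Let $U$ be a nonempty closed convex set and $\Delta\ge1$. Suppose that every nonempty set $U_u=U\cap(u+2\mathbb B)$, $u\in\mathbb R^N$, has $\ell(U_u)\le\Delta$. Then
$$\ell((U-U)\cap\mathbb B)\le2(C_1+10)\Delta .$$

*Proof.* By monotone convergence we may assume that $U$ is compact. Let $\mathcal N$ be a maximal subset of $U$ with pairwise distances at least $1$. By Sudakov's inequality, any ball of radius $2$ contains at most $e^{C_1\Delta^2}$ points of $\mathcal N$.

For $u\in\mathcal N$, let $X_u=\sup_{h,h'\in U_u}\langle g,h-h'\rangle$. This is a $4$-Lipschitz function of $g$ with mean at most $2\Delta$. Hence $\mathbb Ee^{\Delta X_u}\le e^{10\Delta^2}$.

Fix $h_1,h_2\in U$ with $\|h_1-h_2\|_2\le1$. For each $z\in\mathcal N$, choose $\pi(z)\in\mathcal N$ within distance $1$ of $(h_1+z)/2$. By convexity, both $(h_1+z)/2$ and $(h_2+z)/2$ lie in $U_{\pi(z)}$, so

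$$\tfrac12\langle g,h_1-h_2\rangle\le X_{\pi(z)} .$$

If $\pi(z)=u$, then $z$ lies within distance $2$ of $2u-h_1$. Each fibre of $\pi$ therefore has at most $e^{C_1\Delta^2}$ points. Averaging over $z$ yields

$$\exp\Big(\tfrac\Delta2\langle g,h_1-h_2\rangle\Big)\le\frac{e^{C_1\Delta^2}}{|\mathcal N|}\sum_{u\in\mathcal N}e^{\Delta X_u}.$$

The right-hand side does not depend on $(h_1,h_2)$. Take the supremum over these pairs, then the expectation, and apply Jensen's inequality. ∎

**Lemma 4** (Symmetric core). Let $K$ be compact and convex, with $\mathbb E\operatorname{dist}(g,K)\le\Delta$ and $\Delta\ge1$. There are a point $c$ and a compact convex set $Z=-Z$ such that

$$c+Z\subset\operatorname{ri}K\qquad\text{and}\qquad\omega(c+\tfrac12Z)\le C_2\Delta,$$

where $C_2$ is absolute.

*Proof.* Let $v$ be the projection of $g$ on $K$, and put $r=g-v$ and $c=\mathbb Ev=-\mathbb Er$. Then $\|c\|_2\le\Delta$. Since $v\in\operatorname{ri}K$ with positive probability, we have $c\in\operatorname{ri}K$. Set

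$$Z_0=(K-c)\cap(c-K),\qquad Z=\tfrac12Z_0 .$$

Then $c+Z\subset\operatorname{ri}K$. Let $p=\sigma_{K-c}$, which is nonnegative, and let $U=\{h:p(h)\le4\Delta\}$.

Take $h\in\mathcal D(c+\frac12Z)\cap\mathbb B$. Then $\sigma_{Z_0}(h)\le-4\langle c,h\rangle\le4\Delta$. The relative interiors of $K-c$ and $c-K$ both contain $0$. By [17, Corollary 16.4.1], we can therefore write $h=h_1-h_2$ with $p(h_1)+p(h_2)=\sigma_{Z_0}(h)$. Thus

$$\mathcal D(c+\tfrac12Z)\cap\mathbb B\subset(U-U)\cap\mathbb B .$$

For $h\in U\cap(u+2\mathbb B)$,

$$\begin{aligned}\langle g,h-u\rangle&=\langle v-c,h\rangle-\langle v-c,u\rangle+\langle r+c,h-u\rangle\\&\le4\Delta-\langle v-c,u\rangle+2\|r+c\|_2 .\end{aligned}$$

The term $\langle v-c,u\rangle$ has mean zero, and $\mathbb E\|r+c\|_2\le2\Delta$. Hence $\ell(U\cap(u+2\mathbb B))\le8\Delta$, and Lemma 3 concludes. ∎

**Lemma 5** (Lifting). Let $J$ be a norm and let $F_1,\dots,F_k$ be subdifferentials of $J$ at nonzero points. Assume that $\operatorname{ri}F_j$ meets neither $F_i$ nor $-F_i$ when $i\neq j$. Let $c_i+Z_i\subset\operatorname{ri}F_i$, where $Z_i=-Z_i$ is nonempty, compact and convex.

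Then there is a prior $R=\|L^*\cdot\|_{\mathcal A}$, with $P\le(k+1)N$, such that whenever $\partial J(x)=\pm F_i$:

1. $\|\cdot\|_{\mathcal A}$ is decomposable at $L^*x$, and $\partial R(x)=\pm(c_i+Z_i)$;
2. if $0<\theta<1$ and $\ker\Phi\cap\mathcal D(c_i+\theta Z_i)=\{0\}$, then $x$ is certified with $\|\alpha_S\|_{\mathcal A}^*\le\theta$.

*Proof.* Let $V_0=\operatorname{span}(c_1,\dots,c_k)$ and $V_i=\operatorname{span}Z_i$. Identify $\mathbb R^P$ with the external orthogonal sum $V_0\oplus\dots\oplus V_k$. Define

$$L(u_0,\dots,u_k)=\sum_{i=0}^ku_i,\qquad\|u\|_{\mathcal A}=\max_{1\le i\le k}\big\{|\langle c_i,u_0\rangle|+\sigma_{Z_i}(u_i)\big\}.$$

This is a norm, and $L^*x=(\mathrm P_{V_0}x,\dots,\mathrm P_{V_k}x)$.

By symmetry we may assume $\partial J(x)=F_i$. Then $\langle c_i,x\rangle=J(x)>0$ and $Z_i\perp x$, so the $i$-th block of $L^*x$ vanishes. For $j\ne i$, the $j$-th term of the maximum at $L^*x$ equals

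$$\max_{v\in c_j+Z_j}|\langle v,x\rangle| .$$

This is strictly less than $J(x)$, because $c_j+Z_j$ is a compact subset of the dual ball that misses $\pm F_i$. Near $L^*x$ we therefore have $\|u\|_{\mathcal A}=\langle c_i,u_0\rangle+\sigma_{Z_i}(u_i)$.

Let $S$ be the summand $V_i$, and let $e=(c_i,0,\dots,0)$. The subdifferential at $L^*x$ is $e$ plus the copy of $Z_i$ in $S$. On $S$, the norm equals $\sigma_{Z_i}$. Since $\|u\|_{\mathcal A}\ge\sigma_{Z_i}(u_i)$ for all $u$, the dual norm on $S$ is the gauge of $Z_i$. Both parts of Definition 1 follow, and the chain rule gives $\partial R(x)=c_i+Z_i$.

Under the assumption of item 2, Lemma 1(4) gives $\Phi^*\eta=c_i+z$ with $z\in\theta Z_i$. This is (SC$_x$) with $\|\alpha_S\|_{\mathcal A}^*\le\theta$.

Finally, $\ker L_S^*=V_i^\perp$. If $h\in\ker\Phi\cap V_i^\perp$, then one of $\pm h$ lies in $\mathcal D(c_i+\theta Z_i)$, so $h=0$. This is (INJ$_T$). ∎

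**Proof of the main result.** Choose representatives $x_i$ as follows.

- In case (a), take one unit vector on each line that meets $\Sigma$.
- In case (b), take one point of $\Sigma$ for each pair $\pm\partial J(x)$, $x\in\Sigma$.

Let $m_i=m_J(x_i)$, which is the value of $m_J$ at every signal that $x_i$ represents. Let $t_i$ be given by Lemma 2.

In case (b), put $\tilde J=J$. The sets $F_i=\partial\tilde J(x_i)$ and their negatives are distinct faces of a polytope, all of the same dimension. They satisfy the hypothesis of Lemma 5.

In case (a), put $\tilde J=J+\rho\|\cdot\|_2$ with $\rho=1/\max_it_i$. Then $F_i=\partial\tilde J(x_i)=\partial J(x_i)+\rho x_i$. The norm $\tilde J$ is strictly convex, so the sets $\pm F_i$ are pairwise disjoint. The hypothesis of Lemma 5 holds again.

In both cases, $\mathbb E\operatorname{dist}(g,t_iF_i)\le27\sqrt{m_i}$. Apply Lemma 4 to $t_iF_i$ and divide by $t_i$, which does not change the cones. We obtain

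$$c_i+Z_i\subset\operatorname{ri}F_i,\qquad\omega(c_i+\tfrac12Z_i)\le27C_2\sqrt{m_i}.$$

Let $R$ be the prior given by Lemma 5 for $\tilde J$, and let $C_0=(108C_2)^2$.

If $M\ge C_0m_i$, then $\omega(c_i+\frac12Z_i)\le\sqrt M/4$. Lemma 1(3) with $s=\sqrt M/4$ shows that, with probability at least $1-e^{-M/32}$,

$$\|\Phi h\|_2\ge\tfrac14\sqrt M\,\|h\|_2\qquad\text{for all }h\in\pm\mathcal D(c_i+\tfrac12Z_i).$$

Item 1 now follows from Lemma 5. For item 2, the vector $h=x-x_0$ lies in $\pm\mathcal D(c_i+Z_i)\subset\pm\mathcal D(c_i+\frac12Z_i)$ and satisfies $\|\Phi h\|_2\le2\varepsilon$. ∎

### C. Proof of Theorem 2

Let $\psi(s)=\operatorname{sign}(s)(|s|-t_*)_+$, applied entrywise to vectors. By the definition of $t_*$,

$$\mathbb E|\psi(\gamma)|=t_*,\qquad\mathbb E\,\gamma\psi(\gamma)=\mathbb E\,\psi(\gamma)^2+t_*^2=\delta_* .\tag{4}$$

**Lower bound.** Choose a sign vector $x$ that maximizes $R$. Since $L\neq0$, we have $R(x)>0$. After changing signs of coordinates and rescaling, we may assume $x=\mathbf 1$ and $R(x)=1$.

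Let $K=\partial R(x)$, which is symmetric about $c=Le$. Flipping one coordinate of $x$ does not increase $R$, so every $v\in K$ has nonnegative entries. The same holds for $2c-v$. Therefore

$$0\le v_i\le2c_i\quad\text{and}\quad\sum_iv_i=\sum_ic_i=1\qquad\text{for all }v\in K.$$

Set $z_i=\psi(g_i)$ if $c_i\le N^{-1/2}$, and $z_i=0$ at the remaining coordinates, of which there are at most $\sqrt N$. Let

$$\xi=2\sum_ic_i(z_i)_+,\qquad h=z-\max(\xi,t_*)\mathbf 1 .$$

For $v\in K$ we have $\langle v,h\rangle\le\xi-\max(\xi,t_*)\le0$. Hence $h\in\mathcal D(K)$.

By (4), $\mathbb E\xi\le t_*$. Also $\operatorname{Var}\xi\le2N^{-1/2}$. Thus $\max(\xi,t_*)\to t_*$ in probability. The law of large numbers and (4) then give

$$\langle g,h\rangle/N\to\delta_*,\qquad\|h\|_2^2/N\to\delta_*$$

in probability, uniformly in $c$. It follows that $\omega(K)\ge(\sqrt{\delta_*}-o(1))\sqrt N$. Lemma 1(2) gives $\sqrt{m_R(x)}\ge\omega(K)-2$, which proves item 1.

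**Upper bound.** Let $J=N\|\cdot\|_\infty$ and $\theta=1-1/N$. For a sign vector $x$, put

$$c_x=x,\qquad Z_x=\{z\perp x:\ \|z\|_\infty\le\theta\}.$$

Then $c_x+Z_x$ lies in the relative interior of the facet $\partial J(x)$. Lemma 5, applied with one facet from each opposite pair, gives a prior. By symmetry it suffices to bound $\omega(c_x+\theta Z_x)$ for $x=\mathbf 1$.

Let $u=g-\psi(g)$, let $\bar u$ be the mean of its entries, and set $\rho=\theta^2t_*/(t_*+|\bar u|)$. The vector $v=t_*\mathbf 1+\rho(u-\bar u\mathbf 1)$ belongs to $t_*(c_x+\theta Z_x)$, and

$$g-v=(\psi(g)-t_*\mathbf 1)+(1-\rho)u+\rho\bar u\mathbf 1 .$$

The first term has expected squared norm $\delta_*N$. For the other two, we use

$$\|u\|_2\le t_*\sqrt N,\qquad1-\rho\le\frac2N+\frac{|\bar u|}{t_*},\qquad\mathbb E|\bar u|\le\frac{t_*}{\sqrt N}.$$

Their expected norms thus sum to at most $4t_*$. Lemma 1(1) gives $\omega(c_x+\theta Z_x)\le\sqrt{\delta_*N}+4t_*$. Lemma 1(3) and Lemma 5 now prove item 2. ∎

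### D. Proof of Theorem 3

Decomposability provides many contractions of the norm. We show that they move a typical atom through a set of large Gaussian width.

Let $M=\max_jm_R(a_j)$ and $q=\lceil\log_2N\rceil$. We may assume $\kappa^2\ge1/N$, since otherwise the claimed bound is less than $1$. Let $T_j$, $S_j$, $e_j$ be attached to $a_j$ by Definition 1, and let $Q_j=\mathrm P_{T_j}$.

**Preparatory lemmata.**

**Lemma 6** (Contractive resolvents). We have $a_j\in T_j$ and $\operatorname{rank}Q_j\le M$. For all $s_1,\dots,s_k\ge0$, the operator $(\mathrm{Id}+\sum_js_jQ_j)^{-1}$ is a contraction for both $\|\cdot\|_{\mathcal A}$ and $\|\cdot\|_2$.

*Proof.* Every subgradient at $a_j$ has inner product $\|a_j\|_{\mathcal A}$ with $a_j$. By Definition 1(1), this forces $a_j\perp S_j$ and $e_j\ne0$.

Condition (SC$_{a_j}$) requires $e_j\in Q_j\operatorname{Im}\Phi^*$. If $\Phi$ has fewer than $\dim T_j$ rows, this event has probability zero. Hence $\dim T_j\le m_R(a_j)\le M$.

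Definition 1(2) gives $\|\mathrm P_{S_j}z\|_{\mathcal A}\le\|z\|_{\mathcal A}$ for every $z$. For $v\in\partial\|\cdot\|_{\mathcal A}(z)$ it follows that

$$\langle v,Q_jz\rangle=\|z\|_{\mathcal A}-\langle v,\mathrm P_{S_j}z\rangle\ge0 .$$

Consequently,

$$\Big\|z+\sum_js_jQ_jz\Big\|_{\mathcal A}\ge\Big\langle v,z+\sum_js_jQ_jz\Big\rangle\ge\|z\|_{\mathcal A}.$$

The Euclidean statement holds because $\sum_js_jQ_j\succeq0$. ∎

For $t>0$, define

$$H=\frac tk\sum_jQ_j,\qquad A=(\mathrm{Id}+H)^{-1},\qquad B_j=\frac tk\,AQ_jA .$$

**Lemma 7** (Linearization). For every $t>0$ and every atom $a$,
$$\sqrt{2/\pi}\ \sum_j\|B_ja\|_2\le14\,q\sqrt M .$$

*Proof.* Consider the symmetric set

$$\mathcal O=\{z:\ \|z\|_{\mathcal A}\le\|a\|_{\mathcal A},\ \|z\|_2\le1\}.$$

We have $\mathcal O-a\subset\mathcal D(\partial R(a))\cap2\mathbb B$. Lemma 1(2) therefore gives $\ell(\mathcal O)\le6\sqrt M$.

Fix $g$. Choose signs $\epsilon_j$ with $\epsilon_j\langle g,B_ja\rangle=|\langle g,B_ja\rangle|$, and put $H'=\frac tk\sum_j\epsilon_jQ_j$. For $\zeta\in[-\frac12,\frac12]$, let

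$$f(\zeta)=\langle g,(\mathrm{Id}+H+\zeta H')^{-1}a\rangle .$$

The coefficients $1+\zeta\epsilon_j$ are nonnegative, so Lemma 6 gives $|f(\zeta)|\le\sigma_{\mathcal O}(g)$.

Since $-H\preceq H'\preceq H$, the matrix $E=A^{1/2}H'A^{1/2}$ has operator norm at most $1$. Hence $f(\zeta)=\sum_{l\ge0}f_l\zeta^l$, where

$$f_l=(-1)^l\langle A^{1/2}g,E^lA^{1/2}a\rangle,\qquad|f_l|\le\|g\|_2,\qquad f_1=-\sum_j|\langle g,B_ja\rangle| .$$

The Taylor polynomial of degree $q$ is thus bounded on $[-\frac12,\frac12]$ by $\sigma_{\mathcal O}(g)+2^{-q}\|g\|_2$.

Bernstein's inequality states that a polynomial $\varphi$ of degree at most $q$ satisfies $|\varphi'(0)|\le2q\max_{[-1/2,1/2]}|\varphi|$. Therefore

$$\sum_j|\langle g,B_ja\rangle|\le2q\big(\sigma_{\mathcal O}(g)+2^{-q}\|g\|_2\big).$$

Taking expectations gives $\sqrt{2/\pi}\sum_j\|B_ja\|_2\le2q(6\sqrt M+1)$. ∎

**Proof of the main result.** For any matrix $B$ and any vector $a$, we have

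$$\|Ba\|_2=\sqrt{\pi/2}\ \mathbb E|\langle B^*g,a\rangle|,\qquad\mathbb E\|B^*g\|_2\ge\sqrt{2/\pi}\,\|B\|_F .$$

The second relation follows from the singular value decomposition and Jensen's inequality. Assumption (K$_\kappa$) therefore implies

$$\frac1k\sum_i\|Ba_i\|_2\ge\frac\kappa{\sqrt N}\|B\|_F .\tag{5}$$

Each $B_j$ has rank at most $M$, so $\|B_j\|_F\ge\operatorname{tr}B_j/\sqrt M$. Averaging Lemma 7 over the atoms and using (5), we obtain

$$\sqrt{\frac2\pi}\ \frac{\kappa}{\sqrt{NM}}\ \operatorname{tr}\big(H(\mathrm{Id}+H)^{-2}\big)\le14\,q\sqrt M.\tag{6}$$

It remains to choose $t$. By Lemma 6, $Q_j\succeq a_ja_j^*$. Together with (K$_\kappa$) and the Cauchy–Schwarz inequality, this gives

$$\mathrm{Id}\succeq\frac1k\sum_jQ_j\succeq\frac{\kappa^2}N\,\mathrm{Id}\succeq2^{-2q}\,\mathrm{Id}.$$

Hence one of the $2q$ intervals $[2^{-l-1},2^{-l}]$, $0\le l<2q$, contains at least $N/(2q)$ eigenvalues of $\frac1k\sum_jQ_j$. Take $t=2^l$.

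Since $s/(1+s)^2\ge2/9$ on $[\frac12,1]$, the trace in (6) is at least $N/(9q)$. Thus

$$M\ge\sqrt{\frac2\pi}\ \frac{\kappa\sqrt N}{126\,q^2}\ge\frac{\kappa\sqrt N}{160\,q^2}.\qquad∎$$

### E. Proof of Corollary 1

Let $J$ be the norm with unit ball $\operatorname{conv}\{\pm a_i\}$. Every $h\in\mathcal D(\partial J(a_j))$ has the form $\tau(b-a_j)$, where $\tau\ge0$ and $b$ is a convex combination of the points $\pm a_i$ other than $a_j$.

Incoherence gives $\langle a_j-b,a_j\rangle\ge1/2$, so $\|h\|_2\ge\tau/2$. Hence

$$\mathcal D(\partial J(a_j))\cap\mathbb B\subset2\operatorname{conv}\{\pm a_i-a_j\},\qquad\omega(\partial J(a_j))\le2\sqrt{2\log(2k)} .$$

Lemma 1(3) and (4) give $m_J(a_j)=O(\log(2k))$. Theorem 1(a) then supplies the prior.

*Item 1.* Kashin's splitting theorem ([18]; see [13, Ch. 6]) states that this dictionary satisfies (K$_{\kappa_0}$), for an absolute $\kappa_0>0$, with probability tending to one. With probability tending to one, all entries of a Haar orthogonal matrix are also at most $1/2$ in absolute value. Apply Theorem 3.

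*Item 2.* Let $W$ be the orthogonal Walsh–Hadamard matrix, whose entries are $\pm N^{-1/2}$. The usual uncertainty argument gives

$$\|h\|_2^2=\langle h,W^*Wh\rangle\le N^{-1/2}\|h\|_1\|Wh\|_1 .$$

Hence $\|h\|_1+\|Wh\|_1\ge2N^{1/4}\|h\|_2$. This is (K$_\kappa$) with $\kappa=N^{-1/4}$, and Theorem 3 applies.

*Item 3.* Let $N=n^2$. By the proof of item 1, for large $n$ there is an incoherent dictionary $b_1,\dots,b_{2n}$ of $\mathbb R^n$ satisfying (K$_{\kappa_0}$). The $4N$ matrices $b_ib_j^*$ form an incoherent dictionary of $\mathbb R^{n\times n}$. By (K$_{\kappa_0}$) and (5), for every matrix $Y$,

$$\frac1{4n^2}\sum_{i,j}|\langle b_i,Yb_j\rangle|\ge\frac{\kappa_0}{\sqrt n}\cdot\frac1{2n}\sum_j\|Yb_j\|_2\ge\frac{\kappa_0^2}{n}\|Y\|_F .$$

So (K$_{\kappa_0^2}$) holds, and Theorem 3 gives the lower bound.

The nuclear norm is decomposable at every matrix. By [2, Theorem 1.2], it recovers a given rank-one $n\times n$ matrix from $12n$ Gaussian measurements with probability at least $1-2e^{-n/8}$. This gives the upper bound. ∎

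## V. Conclusion

For Gaussian measurements and finite families of signals, passing from the priors of [1] to arbitrary norms saves at most a constant factor. On sign vectors it saves a factor $2\delta_*$. The analysis operator is essential to this conclusion: without it, decomposability can raise the number of measurements from logarithmic to nearly $\sqrt N$.

We have not determined the best constant in Theorem 1, nor whether the logarithms in Theorem 3 can be removed. It is also open whether Theorem 1 extends to faces of all dimensions at once, and how small $P$ can be made.
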